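# Nearly Tight Round Complexity of Acceleration with Small Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust gradient estimators are biased, and with contaminated data no batch size removes the bias. We study how much acceleration survives when each gradient may be wrong by a fraction $\alpha$ of its norm. Consider unconstrained smooth strongly convex minimization with condition number $\kappa$, and $\alpha$ below an absolute constant. We show that the exponent of $\kappa$ in the optimal number of rounds of gradient queries exceeds $1/2$ by order $\sqrt\alpha$, up to a factor $\log^{5/4}(1/\alpha)$. The previous lower bound gave an excess of order $\alpha$. Our lower bound holds in high dimension for all randomized algorithms, sequential or parallel. Our upper bound uses a randomized algorithm with $\mathrm{poly}(\kappa)$ queries per round, obtained by a minimax argument with no guarantee on computation time. It follows that the largest error compatible with $O(\sqrt\kappa)$ rounds is $1/\log^2\kappa$, up to powers of $\log\log\kappa$. Both bounds transfer to contaminated heavy-tailed gradients whose noise scales with the gradient norm.

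## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, with minimum value $f_*$ and condition number $\kappa=L/\mu$. With exact gradients, accelerated methods halve the gap $f(x)-f_*$ in $O(\sqrt\kappa)$ iterations [15]. In stochastic and distributed problems, this count measures the work that must be done in sequence.

Tang, Balasubramanian and Lee [16] combined an accelerated conditional gradient method with robust mean estimators to handle heavy-tailed gradients. A central difficulty in their analysis is that these estimators are biased. They keep the accelerated iteration count in two ways: by shrinking the bias with large batches, or by removing it under a symmetry assumption. This leaves open what happens to the iteration count when the bias cannot be removed.

For a concrete example, suppose that the gradient noise has directional $(1+\beta)$-th moments of scale $\sigma\|\nabla f(x)\|$, and that a fraction $\eta$ of the data is contaminated. Even infinitely many samples then determine $\nabla f(x)$ only up to a relative error of order $\alpha=\sigma\eta^{\beta/(1+\beta)}$. Gradient descent tolerates such errors, but needs order $\kappa$ iterations.

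In this work we determine the cost of a small relative error, measured in rounds. The exponent of $\kappa$ rises from $1/2$ by roughly $\sqrt\alpha$. We treat the unconstrained problem (1) in order to isolate the effect of the bias.

### 1.1 RELATED WORKS

**Robust stochastic optimization:** Mean estimation under heavy tails is surveyed in [12], and the infinite-variance case is treated in [3]. Relative gradient errors arise from robust estimation under multiplicative noise [11] and from Byzantine-robust aggregation [8]. Both papers point to acceleration under such errors as an obstacle.

**Relative gradient errors:** The accelerated rate is known to survive when $\alpha\lesssim\kappa^{-3/4}$ [7], when $\alpha\lesssim\kappa^{-1/2}$ [10, 18], and when $\alpha\lesssim\kappa^{-1/4}$ [19]. These methods are explicit and sequential. The closest lower bound is that of Vasin and Gasnikov [17]. Using quadratics, they obtain the exponent $\pi/(2\pi-2\arcsin\alpha)=\frac12+\frac{\alpha}{2\pi}+O(\alpha^2)$.

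**Proof techniques:** Our hard function modifies Nemirovski's function for parallel optimization [13]. We hide it by a random rotation, as in [2, 4], and one step follows Ekeland's principle [6]. Our upper bound uses minimax duality with a Bayesian problem, as in [1]. It also uses the orthogonality of gradients at subspace minimizers [5, 14] and a multilevel telescoping sum, as in [9].

### 1.2 PRELIMINARIES AND OUR CONTRIBUTIONS

| Result | Bound | Exponent of $\kappa$ | Setting |
|---|---|---|---|
| [19] | Upper | $1/2$ | $\alpha\lesssim\kappa^{-1/4}$, sequential |
| [17] | Lower | $1/2+\alpha/(2\pi)+O(\alpha^2)$ | Quadratic objectives |
| Thm. 3.1 | Upper | $1/2+C\sqrt\alpha$ | Randomized, $\mathrm{poly}(\kappa)$ queries per round |
| Thm. 3.2 | Lower | $1/2+c\sqrt\alpha/\log^{5/4}(1/\alpha)$ | All randomized algorithms, large $d$ |

Table 1: Bounds on the number of rounds. The last two rows assume $\alpha\le\alpha_0$.

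Throughout, $c,C>0$ denote absolute constants, and $\alpha_0=2^{-22}$.

**Assumption 1.1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. It is fixed before the algorithm starts.

**Assumption 1.2** (Relative error)**.** At a query point $x$, the oracle returns $\hat g$ with $\|\hat g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$. The answer may depend on all queries made so far.

**Assumption 1.3** (Contaminated weak moment)**.** Let $\beta\in(0,1]$ and $\eta\in(0,1/16]$. Samples at $x$ are i.i.d., and their law is within total variation $\eta$ of that of a vector $G$ with $\mathbb EG=\nabla f(x)$ and
$$\mathbb E|\langle G-\nabla f(x),v\rangle|^{1+\beta}\le(\sigma\|\nabla f(x)\|)^{1+\beta}\quad\text{for all unit }v.$$

In each *round*, an algorithm submits a set of points and then receives all the answers. It knows the problem parameters and has no access to function values.

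**Definition 1.1** (Round complexity)**.** An algorithm started at $x_0$ *halves the gap* if its output satisfies $\mathbb Ef(\hat x)-f_*\le\frac12(f(x_0)-f_*)$ whenever Assumptions 1.1 and 1.2 hold. We write $\mathcal T(\kappa,\alpha)$ for the least number of rounds in which this is possible in every dimension, with a number of queries that does not depend on $d$.

Our **main contributions** are as follows.

- Theorem 3.1 shows that $\mathcal T(\kappa,\alpha)\le C\kappa^{1/2+C\sqrt\alpha}$ for $\alpha\le\alpha_0$.
- Theorem 3.2 matches the excess exponent up to a factor $\log^{5/4}(1/\alpha)$. It is also a lower bound on the number of queries made by sequential randomized methods.
- Corollary 3.1 locates the threshold for full acceleration, and Corollary 4.1 transfers both bounds to Assumption 1.3.

## 2 ACCELERATION WITH DELAYED BIAS CORRECTION

We design the method for a known, finitely supported prior on pairs (function, oracle). The proof of Theorem 3.1 removes the prior. Rescale so that $L=1$.

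Let $H$ be the space of random vectors in $\mathbb R^d$ under the prior, with inner product $\mathbb E\langle X,Y\rangle$. The function $F(X)=\mathbb Ef(X)$ is $1$-smooth and $(1/\kappa)$-strongly convex on $H$. We write $F^*$ for its convex conjugate.

Let $V_k\subset H$ consist of the vectors determined by the information available after $k$ rounds. Its orthogonal projection $P_k$ is a conditional expectation. Put $\theta=3\alpha$ and
$$Q_k(b)=\|b-P_kb\|^2-\theta^2\|P_kb\|^2.$$
The only property of the oracle that we use is
$$Q_{k+1}(\nabla F(X))\le0\quad\text{if }X\in V_k\text{ is queried in round }k+1.\tag{2}$$

Set $\lambda=2^7\sqrt\theta\le1/8$ and $\gamma=2-4\lambda$. Choose powers of two $\zeta$ and $M$ with
$$\frac{\lambda}{1024}<\zeta\le\frac{\lambda}{512},\qquad\frac4{\lambda\zeta}\le M<\frac8{\lambda\zeta}.\tag{3}$$

---
**Algorithm 1** $\mathrm{REFINE}(b,s,T)$

**Input:** $b\in H$, a starting time $s$, and a power of two $T\ge2$.

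1. For $k=s,\dots,s+T/2-1$, let $X_k$ minimize $F-\langle b,\cdot\rangle$ over $V_k$, and query $X_k$ in round $k+1$. Set $b_{\{k\}}=\nabla F(X_k)$ and $\tau_{\{k\}}=k+1$.
2. Let $h=\max\{0,\log_2(\zeta T/M)\}$. For $\ell=1,\dots,h$, split these indices into consecutive blocks $I$ of length $2^\ell$. If $I$ has first half $I'$ and second half $I''$, set
$$\bar b_I=\tfrac12(b_{I'}+b_{I''}),\qquad b_I=\mathrm{REFINE}(\bar b_I,\tau_{I''},M2^\ell),\qquad\tau_I=\tau_{I''}+M2^\ell.$$

**Output:** $b'=\sum_{\ell=0}^h\nu_\ell\operatorname{avg}_{|I|=2^\ell}b_I$, where $\nu_\ell\propto2^{(1-2\lambda)\ell}$ and $\sum_\ell\nu_\ell=1$.

---

All calls run concurrently. The vectors $b_I$ are not observed. The algorithm needs only their conditional expectations, which the prior determines.

The idea is that an average of gradients is much shorter than its terms, while their errors need not cancel. Each recursive call replaces such an average by a nearby vector that is known to small relative error. Step 1 does not wait for these corrections.

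## 3 BOUNDS ON THE NUMBER OF ROUNDS

All proofs are in the supplementary material.

### 3.1 UPPER BOUND

For $b\in H$, let $m_k(b)=\min_{X\in V_k}\{F(X)-\langle b,X\rangle\}$. Let $\Gamma_k(b)=m_k(b)+F^*(b)\ge0$ be the corresponding optimality gap.

**Lemma 3.1.** *Under (2), $\mathrm{REFINE}(b,s,T)$ makes at most $T^3$ queries and finishes by time $\tau=s+T$. Its output satisfies $P_sb'=P_sb$, $F^*(b')\le-m_\tau(b)\le F^*(b)$, and*
$$\frac{\|P_\tau(b'-b)\|^2}{128}+Q_\tau(b')\le\frac{\|(P_\tau-P_s)b\|^2}{16}+\frac{2\Gamma_s(b)}{T^\gamma}.\tag{4}$$

**Theorem 3.1.** *Let $0<\alpha\le\alpha_0$. In every dimension, there is a randomized algorithm that halves the gap in $T\le C\kappa^{1/2+C\sqrt\alpha}$ rounds, with at most $T^3$ queries in total.*

### 3.2 LOWER BOUND

For a vector $g$, we write $g_{>K}$ for its restriction to the coordinates larger than $K$, and similarly $g_{\le K}$ and $g_{<K}$.

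**Proposition 3.1.** *Let $0<q\le10^{-7}$. There are integers $r\ge1$ and $R$ with $2^r\le R\le20q^{-3}$ such that the following holds for all $n\ge1$. Put*
$$N=R^n,\qquad L_0=16(nr+1)q^{-2}(1-q/2)^n.$$
*There exist a set $S\subset\{0,\dots,N-1\}$ with $|S|\ge N(1-q/16)^n$ and a convex $L_0$-smooth function $\Psi$ on $\mathbb R^N$ such that:*

*(a) $\Psi(0)\le N/2$, and every gradient of $\Psi$ is a probability vector;*

*(b) if $K\in S$ and $x$ vanishes on all coordinates $\ge K$, then $g=\nabla\Psi(x)$ satisfies*
$$\Psi(x)\ge-N,\qquad\langle g,x\rangle\ge-\tfrac32N,\qquad\|g_{>K}\|\le Cq^2\sqrt{\log(1/q)}\,\|g\|.$$

**Remark 3.1.** Nemirovski's function puts its gradient on the first undiscovered coordinate. Our function moves a fraction $q$ of this mass onto later coordinates at each of $n$ scales, which makes it smoother. A concentrated part of the gradient hides the displaced mass within the allowed error. If the algorithm finds a point with no concentrated part, the displaced mass returns to the first undiscovered coordinate. The gain per scale is of order $q$, while the error is only about $q^2$.

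**Theorem 3.2.** *Let $0<\alpha\le\alpha_0$, $\kappa\ge3$ and $c\alpha^5\kappa>\log\kappa$. Consider a randomized algorithm in dimension $d\ge(\kappa/\alpha)^C\log(2Q)$ that makes at most $Q$ queries in fewer than*
$$\Big(\frac{c\,\alpha^5\kappa}{\log\kappa}\Big)^{\frac12+\frac{c\sqrt\alpha}{\log^{5/4}(1/\alpha)}}$$
*rounds. There are a function and an oracle satisfying Assumptions 1.1 and 1.2 for which*
$$\mathbb P\Big(f(\hat x)-f_*\ge\tfrac34\big(f(x_0)-f_*\big)\Big)\ge\tfrac34.$$
*The oracle's answer is a fixed function of the query point.*

### 3.3 THE THRESHOLD FOR FULL ACCELERATION

**Corollary 3.1.** *(a) For fixed $\alpha\in(0,\alpha_0]$, every limit point of $\log\mathcal T(\kappa,\alpha)/\log\kappa$ as $\kappa\to\infty$ lies in*
$$\Big[\tfrac12+\frac{c\sqrt\alpha}{\log^{5/4}(1/\alpha)},\ \tfrac12+C\sqrt\alpha\Big].$$

*(b) Let $\kappa\to\infty$. If $\alpha\le1/\log^2\kappa$, then $\mathcal T=O(\sqrt\kappa)$. If $\alpha\ge(\log\log\kappa)^5/\log^2\kappa$, then $\mathcal T/\sqrt\kappa$ grows faster than every power of $\log\kappa$.*

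Both parts follow by substitution in Theorems 3.1 and 3.2, since $\mathcal T$ is nondecreasing in $\alpha$.

## 4 CONSEQUENCES FOR ROBUST OPTIMIZATION AND OUTLOOK

We now return to the example from the introduction.

**Corollary 4.1.** *Let Assumptions 1.1 and 1.3 hold, with $0<a:=\sigma\eta^{\beta/(1+\beta)}\le\alpha_0/128$.*

*(a) Given $\Delta\ge f(x_0)-f_*$, $\epsilon\in(0,\Delta)$ and $\delta\in(0,1)$, some algorithm achieves $\mathbb P(f(\hat x)-f_*\le\epsilon)\ge1-\delta$ in*
$$T=O\Big(\kappa^{1/2+C\sqrt a}\log\frac{2\Delta}{\epsilon\delta}\Big)$$
*rounds. It draws $O((d+\log(T/\delta))/\eta)$ samples at each of at most $T^3$ points.*

*(b) Theorem 3.2 holds in this model with $\alpha=a/2$, however many samples are drawn at each query point.*

Thus, for fixed $\sigma$ and finite variance ($\beta=1$), contamination raises the exponent by order $\eta^{1/4}$, up to a logarithm. No choice of robust estimator or batch size avoids this.

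Our upper bound establishes an oracle complexity and does not give a practical method. It also uses parallel queries, and we do not know whether a sequential method attains the same exponent.

## 5 SUMMARY

For small relative error $\alpha$, we determined the excess exponent in the round complexity of (1) up to a factor $\log^{5/4}(1/\alpha)$. It is of order $\sqrt\alpha$. Removing the logarithm, making the algorithm explicit, and treating projection-free methods remain open.

# Supplementary Material

## A THE HARD FUNCTION

### A.1 CONSTRUCTION

Set
$$r=\Big\lfloor\log_2\frac1{16q}\Big\rfloor,\qquad Z=\lceil q^{-2}\rceil,\qquad R=\lceil16Z/q\rceil,$$
$$w_\ell=R^{\ell-1},\qquad B_\ell=\lfloor10^{-7}q^{-2}\rfloor w_\ell,\qquad z_\ell=(1-q/2)^{n-\ell},\qquad A^i_\ell=2^{-i}z_\ell.$$
Note that $16q\le2^{-r}\le32q$ and $2^r\le B_1$.

An *$\ell$-block* is an interval $[jR^\ell,(j+1)R^\ell)$ of positions in $\{0,\dots,N-1\}$. Let $S$ be the set of positions whose base-$R$ digits are all less than $R-Z$. We call these positions *sites*, and $|S|=(R-Z)^n\ge N(1-q/16)^n$. If $t$ is a site, then $t+B_\ell$ lies in the same $\ell$-block. Sites in different $\ell$-blocks are more than $Zw_\ell$ apart.

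**The particle.** A particle starts at a site $t_n$ in class $i_n=0$, and passes through levels $\ell=n,\dots,1$. At level $\ell$, an offset $\xi_\ell$ is drawn independently of the past. It equals $0$ with probability $1-q$, and is otherwise uniform on $\{1,\dots,B_\ell\}$. If $\xi_\ell=0$, the state $(t_\ell,i_\ell)$ is unchanged. Otherwise one of three actions is taken:

- *Stop.* The particle ends at position $t_\ell+\xi_\ell$ in class $i_\ell$.
- *A-jump.* It moves to a site $t_{\ell-1}\in[t_\ell,t_\ell+\xi_\ell]$, with $i_{\ell-1}=i_\ell+1$.
- *B-jump.* It moves in the same way, with $i_{\ell-1}=i_\ell+r$.

A jump earns the reward $2^{-i_{\ell-1}}(2B_\ell-t_{\ell-1}+t_\ell)$. A particle that reaches level $0$ ends at $t_0$ in class $i_0$.

A *policy* $\omega$ is a randomized, history-dependent choice of $t_n$ and of the actions. We identify it with the law of the trajectory, so that policies form a polytope. The following quantities are linear in $\omega$:

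- $\operatorname{cost}(\omega)$, the expectation of $t_n$ minus the total reward;
- $p^i_\ell(t)$, the probability of reaching level $\ell$ in state $(t,i)$;
- $g^i_\omega(t)$, the probability of ending at $t$ in class $i$, and $g_\omega=\sum_ig^i_\omega$.

**Budgets.** Let $\rho_\ell(x)=\min\{1,qe^{|x|/w_\ell}\}$. A jump *from $(\ell,i,W)$* is one made at level $\ell$ from class $i$ in the $\ell$-block $W$. A policy is *feasible* if, for all $(\ell,i,W)$ and all $u,y\in W$,
$$\mathbb P(\text{A-jump from }(\ell,i,W))\le qA^i_\ell/16,\tag{5}$$
$$\mathbb P(\text{B-jump from }(\ell,i,W)\text{ landing at or before }u)\le q\sum_{t\in W,\,t\le u}p^i_\ell(t)\rho_\ell(t-y).\tag{6}$$

Policies that never jump are feasible. Define
$$\Psi(x)=\max_{\omega\text{ feasible}}\Big\{\langle g_\omega,x\rangle-\operatorname{cost}(\omega)-\frac{\|g_\omega\|^2}{2L_0}\Big\}.\tag{7}$$
This is the conjugate of a $(1/L_0)$-strongly convex function of $g$. Hence $\Psi$ is convex and $L_0$-smooth, and $\nabla\Psi(x)=g_\omega$ for every maximizer $\omega$.

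### A.2 THREE LEMMAS

**Lemma A.1.** *Fix a feasible policy and a position, and let $W_\ell$ be the $\ell$-block containing that position. Put $O^i_\ell=p^i_\ell(W_\ell\setminus W_{\ell-1})$. Then, for all $i$ and $\ell$,*
$$p^i_\ell(W_\ell)\le A^i_\ell,\qquad\sum_{j=1}^\ell(1-q)^{\ell-j}\frac{O^i_j}{A^i_j}\le7,\qquad\|g^i_\omega\|_\infty\le2A^i_0.$$

*Proof.* Let $Y^i_\ell=p^i_\ell(W_\ell)+\sum_{j>\ell}(1-q)^{j-\ell}O^i_j$. Apply (5), and apply (6) with $y$ equal to the fixed position. This gives
$$Y^i_{\ell-1}\le(1-q)Y^i_\ell+q\Big[\tfrac1{16}A^{i-1}_\ell+3q\,p^{i-r}_\ell(W_\ell)+O^{i-r}_\ell\Big],$$
where terms with a negative class are zero.

We show $Y^i_\ell\le A^i_\ell$ by induction on $i$. First, $Y^0_\ell\le(1-q)^{n-\ell}\le z_\ell$. For $i\ge1$ we have $Y^i_n=0$. Unroll the recursion and use $q\sum_{j>\ell}(1-q)^{j-1-\ell}z_j\le2z_\ell$ to get
$$Y^i_\ell\le\tfrac18A^{i-1}_\ell+6qA^{i-r}_\ell+\tfrac q{1-q}A^{i-r}_\ell\le(\tfrac14+8q2^r)A^i_\ell\le A^i_\ell.$$
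This proves the first claim.

It also shows that $O^i_j/A^i_j$ sums to at most $4$ over any $\lceil1/q\rceil$ consecutive levels. Summing over such groups gives the second claim, since $4/(1-1/e)<7$.

Finally, $g^i_\omega$ at the fixed position is at most $A^i_0+\sum_\ell qA^i_\ell/B_\ell\le2A^i_0$. ∎

Define the pseudometric $\operatorname{dist}(\omega,\omega')=\sum_i2^{-i}\|g^i_\omega-g^i_{\omega'}\|_1$. There are at most $nr+1$ classes. For feasible policies, Lemma A.1 and the Cauchy–Schwarz inequality therefore give
$$\|g_\omega-g_{\omega'}\|^2\le2(nr+1)z_0\operatorname{dist}(\omega,\omega').\tag{8}$$

Fix a site $K$. Two policies *agree* if their vectors $g_\omega$ coincide at all positions before $K$. A policy is *admissible* if (5) and (6) hold when only jumps landing before $K$ are counted.

Let $e^A_{\ell,i,W}\ge0$ and $e^B_{\ell,i,W}\ge0$ be the largest violations of (5) and (6), and put
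$$\Phi(\omega)=\sum_{\ell,i,W}B_\ell\big(2^{-i-1}e^A_{\ell,i,W}+2^{-i-r}e^B_{\ell,i,W}\big).$$

**Lemma A.2.** *Every admissible policy $\omega$ agrees with a feasible policy $\omega'$ such that*
$$\operatorname{cost}(\omega')+\operatorname{dist}(\omega,\omega')\le\operatorname{cost}(\omega)+10\Phi(\omega).$$

*Proof.* We work from level $n$ down to level $1$. Suppose a budget at level $\ell$ has violation $e$. Among its jumps landing at or after $K$, replace those that land earliest, of total probability $e$, by stops. By admissibility there are enough such jumps, and the budget then holds.

The affected particles end at or after $K$ both before and after the change. So agreement and admissibility are preserved.

Let $s=2^{-j}$, where $j$ is the class that these jumps entered. The lost reward is at most $3B_\ell se$. The distance moved is at most $(1+2^r)se\le2B_\ell se$.

At each lower level, the removed mass is at most $e$ and has class at least $j$. Hence $\Phi$ falls by at least $(B_\ell-\sum_{k<\ell}B_k)se\ge B_\ell se/2$. Summing over all repairs proves the lemma. ∎

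**Lemma A.3.** *Every feasible policy $\omega$ agrees with a feasible policy $\omega^\circ$ such that, with $g^\circ=g_{\omega^\circ}$,*
$$\operatorname{cost}(\omega^\circ)+\tfrac18\operatorname{dist}(\omega,\omega^\circ)\le\operatorname{cost}(\omega),\qquad\|g^\circ_{>K}\|\le Cq^2\sqrt{\log(1/q)}\,\|g^\circ\|.$$

*Proof.* Let $\omega^\circ$ minimize $\operatorname{cost}(\cdot)+\frac18\operatorname{dist}(\omega,\cdot)$ among feasible policies that agree with $\omega$. The first claim is immediate. By Lemma A.2 and the triangle inequality, every admissible $\omega'$ that agrees with $\omega$ satisfies
$$\operatorname{cost}(\omega^\circ)-\operatorname{cost}(\omega')\le\tfrac18\operatorname{dist}(\omega^\circ,\omega')+10\Phi(\omega').\tag{9}$$
Below, probabilities refer to $\omega^\circ$, and $W_\ell$ is the $\ell$-block containing $K$.

*Step 1: if a B-jump from $(\ell,i,W)$ lands at or after $K$ with positive probability, then (5) is tight.*

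Suppose not. Change a small probability $e$ of these jumps into A-jumps with the same landing sites, followed by no further jumps. The left side of (9) is at least $2^{-i}eB_\ell(\frac12-3\cdot2^{-r})$. As in Lemma A.2, $\Phi(\omega')\le2^{-i-r}eB_\ell/2$. So the right side is at most $2^{-i}e(\frac18+5\cdot2^{-r}B_\ell)$. This contradicts (9), because $2^{-r}\le1/32$.

*Step 2: almost surely, $t_\ell\le K$ at every level that is reached.*

Let $\omega'$ follow $\omega^\circ$ with each $t_\ell$ replaced by $t_\ell\wedge K$. This is an admissible policy, and it agrees with $\omega^\circ$. Put $D_\ell=(t_\ell-K)_+$ and $s_\ell=2^{-i_\ell}$, with $s_\ell=0$ after the particle has stopped. The cost falls by $\Sigma=\mathbb E\Xi$, where
$$\Xi=D_n+\sum_{\ell=1}^ns_{\ell-1}(D_{\ell-1}-D_\ell).$$
Classes only increase along a trajectory, so $s_\ell D_\ell\le\Xi$ for all $\ell$. Consequently
$$\operatorname{dist}(\omega^\circ,\omega')\le2\Sigma,\qquad\sum_{\ell\ge1}s_\ell w_\ell\mathbb 1\{D_\ell>w_\ell\}\le2\Xi.\tag{10}$$
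The second bound holds because $s_\ell w_\ell$ falls by a factor of at least $R$ per level.

We next bound $\Phi(\omega')$. Only budgets in the blocks $W_\ell$ can be violated. Fix $\ell$ and $i$, and write $p=p^i_\ell$ and $\rho=\rho_\ell$. There are two sources of violation.

First, particles arrive from later blocks. They have $D_\ell>Zw_\ell$, and they add at most $q$ times their mass to each violation.

Second, the right side of (6) may decrease. This matters only if some B-jump from $(\ell,i,W_\ell)$ lands at or after $K$. In that case Step 1 gives $p(W_\ell)\ge A^i_\ell/16$. Let $y$ minimize $\sum_{t\in W_\ell}p(t)\rho(t\wedge K-y)$. By (6) for $\omega^\circ$, this part of the violation is at most
$$q\sum_{t\in W_\ell,\ t>K}p(t)\,[\rho(t-y)-\rho(K-y)]_+.$$

The function $\log\rho$ is $(1/w_\ell)$-Lipschitz. Comparing the minimizer $y$ with the choice $K$ gives
$$e^{-1}\rho(K-y)\,p(W_{\ell-1})\le eq\,p(W_{\ell-1})+O^i_\ell.$$
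Since $\rho\le1$, it follows that
$$\rho(K-y)\le8q+\frac{4O^i_\ell}{p(W_\ell)}\le\chi^i_\ell:=8q+\frac{64\,O^i_\ell}{A^i_\ell}.$$
Hence, with $D=t-K$,
$$\rho(t-y)-\rho(K-y)\le2\chi^i_\ell D/w_\ell+\mathbb 1\{D>w_\ell\}.$$

Let $U^i_\ell=\mathbb E[s_\ell D_\ell\mathbb 1\{i_\ell=i\}]$. We have $B_\ell\le10^{-7}Zw_\ell$ and $q2^{-r}B_\ell\le32\cdot10^{-7}w_\ell$. Combining the two sources and using (10),
$$\Phi(\omega')\le10^{-7}\Big(q\sum_{i,\ \ell\ge1}U^i_\ell+64\sum_{i,\ \ell\ge1}\chi^i_\ell U^i_\ell+64\Sigma\Big).\tag{11}$$

Let $J^i_\ell$ be the part of $U^i_\ell$ due to particles that have just entered class $i$, with $J^0_n=\mathbb ED_n$. Put $J=\sum_{i,\ell}J^i_\ell$. A particle keeps its state with probability exactly $1-q$, so
$$U^i_j=\sum_{\ell\ge j}(1-q)^{\ell-j}J^i_\ell.$$
Thus $q\sum U^i_\ell\le J$. By Lemma A.1, also $\sum\chi^i_\ell U^i_\ell\le(8+64\cdot7)J=456J$.

A jump has conditional probability at most $q$, and it at least halves $s_\ell$. Therefore
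$$J\le\Sigma+\tfrac q2\sum U^i_\ell\le\Sigma+J/2,$$
so $J\le2\Sigma$. Now (11) gives $\Phi(\omega')\le0.006\,\Sigma$. By (9) and (10), $\Sigma\le\Sigma/4+0.06\,\Sigma$. Hence $\Sigma=0$, which proves Step 2.

*Step 3: mass beyond $K$ forces a concentrated part of $g^\circ$.*

Call $(\ell,i)$ *active* if, with positive probability, a particle in class $i$ stops beyond $K$ at level $\ell$. Such a particle has $t_\ell\in W_\ell$ and $t_\ell\le K$.

Replace a small probability $e$ of these stops by jumps to $K$ of either type, followed by no further jumps. This gains at least $2^{-i-r}B_\ell e\ge2^{-i}e$ and moves a distance of at most $2^{1-i}e$. By (9), neither change can be feasible. So (5) is tight, and (6) is tight for some $u\ge K$ and some $y$.

All jumps from $(\ell,i,W_\ell)$ together have probability at most $q\,p^i_\ell(W_\ell)$. Using Step 2, we obtain
$$\sum_{t\in W_\ell}p^i_\ell(t)\big(1-\rho_\ell(t-y)\big)\ge A^i_\ell/16.$$
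So mass at least $A^i_\ell/16$ lies within $w_\ell\log(1/q)$ of $y$. With probability at least $1-q$, such a particle ends in its current $(\ell-1)$-block. Hence some interval of length $\Lambda w_\ell$, where $\Lambda=\lceil2\log(1/q)+3\rceil$, has $g^\circ$-mass at least $A^i_\ell/32$.

Let $A_\ell$ be the largest $A^i_\ell$ over active pairs $(\ell,i)$, or zero if there are none. By Lemma A.1,
$$0\le g^\circ_{>K}\le\sum_\ell\frac{2qA_\ell}{B_\ell}\mathbb 1_{(K,K+B_\ell]}.$$

Normalized indicators of intervals with lengths proportional to $R^\ell$ have inner products at most $R^{-|\ell-\ell'|/2}$. Their Gram matrix therefore has norm at most $2$. Applying this to both families of intervals gives
$$\|g^\circ_{>K}\|^2\le8q^2\sum_\ell\frac{A_\ell^2}{B_\ell},\qquad\sum_\ell\frac{(A_\ell/32)^2}{\Lambda w_\ell}\le2\|g^\circ\|^2.$$
Since $w_\ell/B_\ell\le Cq^2$, the second claim follows. ∎

### A.3 PROOF OF PROPOSITION 3.1

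The total reward is at most $2B_n\le N/2$, so every policy has cost at least $-N/2$. This gives (a).

For (b), consider the policy that starts at $K$ and never jumps. It has $\langle g_\omega,x\rangle=0$ and $\|g_\omega\|^2\le2z_0$, so $\Psi(x)\ge-K-1\ge-N$. For a maximizer $\omega$ in (7), with $g=g_\omega$, it follows that $\langle g,x\rangle\ge-3N/2$.

Apply Lemma A.3 to this maximizer. Agreement gives $\langle g^\circ,x\rangle=\langle g,x\rangle$. By (8) and the optimality of $\omega$,
$$\frac{\|g-g^\circ\|^2}{q^2L_0}\le\operatorname{cost}(\omega)-\operatorname{cost}(\omega^\circ)\le\frac{\|g^\circ\|^2-\|g\|^2}{2L_0}.$$
Thus $\|g-g^\circ\|\le2q^2\|g\|$, and the bound on $g^\circ_{>K}$ transfers to $g_{>K}$. ∎

## B PROOFS FOR SECTIONS 3 AND 4

**Proof of Lemma 3.1.** We use induction on $T$. When $h=0$ there are no recursive calls, and the argument below applies with empty sums. Write $m_k=m_k(b)$ and $\Gamma=\Gamma_s(b)$, and let $s_I$ be the first index of a block $I$.

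*Time and queries.* For $|I|=2^\ell$ we have
$$\tau_I-s_I=2^\ell+M(2^{\ell+1}-2)\le3M2^\ell.$$
Hence $\tau_I\le s+T/2+2\zeta T\le\tau$. The number of queries is at most
$$\frac T2+\sum_{\ell=1}^h\frac T{2^{\ell+1}}(M2^\ell)^3\le\frac T2+M\zeta^2T^3\le T^3.$$

*The first two properties.* Optimality of $X_k$ gives $P_kb_{\{k\}}=P_kb$ and $F^*(b_{\{k\}})=-m_k$. The sequence $m_k$ is nonincreasing. Convexity of $F^*$ and the induction hypothesis then give, for every block,
$$P_{s_I}b_I=P_{s_I}b,\qquad F^*(b_I)\le-m_{s_I+|I|}.\tag{12}$$
The same holds for $\bar b_I$. Averaging proves the first two properties of $b'$.

It also follows that the recursive call for $I$ starts with gap at most $m_{s_I}-m_{s_I+|I|}$. At each level, these gaps sum to at most $\Gamma$.

*The recursive calls.* Put $c_0=1/128$ and $\varrho=\|(P_\tau-P_s)b\|^2$. Averaging over blocks of length $2^\ell$, define
$$u_\ell=\operatorname{avg}\|(P_\tau-P_{\tau_I})b_I\|^2,\qquad v_\ell=\operatorname{avg}\|P_{\tau_I}(b_I-\bar b_I)\|^2,\qquad\bar Q_\ell=\operatorname{avg}Q_\tau(b_I),$$
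with $v_0=0$. Let $u,v,\bar Q$ be their $\nu$-weighted sums.

We have $Q_\tau(b_I)\le Q_{\tau_I}(b_I)-\|(P_\tau-P_{\tau_I})b_I\|^2$. So (2) gives $\bar Q_0+u_0\le0$. For $\ell\ge1$, inequality (4) for the recursive calls gives
$$c_0v_\ell+\bar Q_\ell+u_\ell\le\frac{u_{\ell-1}}{16}+\frac{4\cdot2^\ell\,\Gamma}{T(M2^\ell)^\gamma}.$$
We sum these with weights $\nu_\ell$, using $\nu_\ell\le2\nu_{\ell-1}$ and $\sum_{j\ge0}2^{-2\lambda j}\le1/\lambda$. By (3),
$$c_0v+\bar Q+\tfrac78u\le\frac{4\Gamma}{M\lambda\zeta T^\gamma}\le\frac\Gamma{T^\gamma}.\tag{13}$$

*Near-orthogonality.* Let $a_I=P_{\tau_I}(b_I-b)$. Set $d_I=a_I$ for singletons, and $d_I=a_I-\frac12(a_{I'}+a_{I''})$ otherwise. Put $D_\ell=\operatorname{avg}\|d_I\|^2$ and $D=\sum_{\ell\ge1}\nu_\ell D_\ell$.

Smoothness gives $\|a_{\{k\}}\|^2\le2(m_k-m_{k+1})$. For longer blocks,
$$d_I=P_{\tau_I}(b_I-\bar b_I)+\tfrac12\sum_{J\in\{I',I''\}}(P_{\tau_I}-P_{\tau_J})(b_J-b).$$
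Hence
$$D_0\le4\Gamma/T,\qquad D\le2v+8u+4\varrho.\tag{14}$$

By (12), $d_I$ lies in $V_{\tau_I}\cap V_{s_I}^\perp$. So the vectors $d_I$ at level $0$ are orthogonal. At any other level, at most $3M$ of them have a component in a given increment $V_{k+1}\cap V_k^\perp$. Thus $\|\sum d_I\|^2\le3M\sum\|d_I\|^2$ for any set of blocks of one level.

Each $a_I$ is the sum, over levels $j$, of the average of $d_J$ over its sub-blocks of length $2^j$. With $\Theta_\ell=\sum_{j=1}^\ell(2^jD_j)^{1/2}$, the triangle inequality gives
$$\operatorname{avg}_{|I|=2^\ell}\|a_I\|^2\le\frac{2D_0+6M\Theta_\ell^2}{2^\ell},\qquad\big\|\operatorname{avg}_{|I|=2^\ell}a_I\big\|^2\le\frac{2D_0+6M\Theta_\ell^2}{T/2}.$$

By the choice of the weights,
$$(\nu_\ell2^{-\ell})^{1/2}\Theta_\ell=\sum_{j=1}^\ell2^{-\lambda(\ell-j)}(\nu_jD_j)^{1/2}.$$
Young's convolution inequality gives $\sum_\ell\nu_\ell2^{-\ell}\Theta_\ell^2\le4D/\lambda^2$. The Cauchy–Schwarz inequality and $\nu_h\ge1/4$ give $\Theta_h^2\le4\cdot2^hD/\lambda$.

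Let $\mathbb E_\nu$ denote the average over blocks that defines $b'$. We have $2^h\ge\zeta T/M$, with equality if $h\ge1$. Therefore
$$\mathbb E_\nu\|a_I\|^2\le\frac{8M\Gamma}{\lambda\zeta T^\gamma}+\frac{24M}{\lambda^2}D,\qquad\|\mathbb E_\nu a_I\|^2\le\frac{16\Gamma}{T^2}+\frac D8.\tag{15}$$

*Conclusion.* The variance identity gives $Q_\tau(b')\le\bar Q+\theta^2\mathbb E_\nu\|P_\tau(b_I-b)\|^2$. Also, $\mathbb E_\nu\|P_\tau(b_I-b)-a_I\|^2\le2u+2\varrho$. By (3), $\theta^2M/\lambda^2\le c_0/192$. Using (15), the left side of (4) is at most
$$\bar Q+2\theta^2\mathbb E_\nu\|a_I\|^2+2c_0\|\mathbb E_\nu a_I\|^2+5c_0(u+\varrho)\le\bar Q+\frac{c_0D}2+5c_0(u+\varrho)+\frac\Gamma{T^\gamma}.$$
By (14), this is at most $\bar Q+c_0v+9c_0u+7c_0\varrho+\Gamma/T^\gamma$. Now (13) gives (4). ∎

**Proof of Theorem 3.1.** *Progress under a prior.* Assume (2). Run $\mathrm{REFINE}(0,0,T)$, where $T$ is the least power of two with $T^\gamma\ge2^{14}\kappa$. Since $1/\gamma\le\frac12+2\lambda$, we have $T\le C\kappa^{1/2+C\sqrt\alpha}$.

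Write $\Gamma=\Gamma_0(0)$. By (4), $\|b'\|^2\le512\Gamma/T^\gamma$. Let $X_*$ minimize $F$. Strong convexity gives $\|X_*-X_0\|^2\le2\kappa\Gamma$. Since $b'\perp V_0$,
$$F(X_*)\ge\langle b',X_*\rangle-F^*(b')\ge m_T(0)-\|b'\|\,\|X_*-X_0\|\ge m_T(0)-\Gamma/4.\tag{16}$$
So the minimizer $X_T$ of $F$ over $V_T$ has at most a quarter of the initial expected gap.

*A finite game.* Take $x_0=0$ and spend one round querying it. A zero answer means that $x_0$ is optimal. Otherwise, rescale by the norm of the answer so that $\frac12\le\|\nabla f(0)\|\le2$. Then $\Delta_f:=f(0)-f_*\ge1/8$.

An *instance* is such a function together with a deterministic rule for answering queries. Randomized oracles are mixtures of such rules.

For every finitely supported prior, the points in Algorithm 1 satisfy
$$\|X_k\|_\infty\le\kappa(2+\|b\|_\infty),\qquad\|\nabla F(X_k)\|_\infty\le2+\|X_k\|_\infty,$$
where $\|\cdot\|_\infty$ is the largest norm over instances. Each input $b$ is zero or an average of earlier gradients. So all queries, all answers and $X_T$ lie in a ball whose radius depends only on $\kappa$ and $T$.

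Fix a finite $\varsigma$-net of this ball. Round all queries, all answers and the output to the net. If some rounded answer has norm below $10\varsigma/\alpha$, stop and output the queried point, whose gradient has norm at most $21\varsigma/\alpha$.

A rounded answer for an intended query $x$ has error at most $\alpha\|\nabla f(x)\|+3\varsigma$. Unless we stop, this is at most $2\alpha\|\nabla f(x)\|$. In defining $V_k$, regard the instance as fully revealed once we stop. This changes no decision made before stopping. Then $V_{k+1}$ contains a vector within $2\alpha\|\nabla F(X)\|$ of $\nabla F(X)$, which proves (2).

Choose $\varsigma$, independently of the prior, so small that rounding and stopping add at most $1/32$ to the gap. By (16), the rounded algorithm satisfies
$$\mathbb E[f(\hat x)-f_*]\le\tfrac12\mathbb E\Delta_f.$$

*Removing the prior.* Given any finitely supported prior, apply this bound to the prior reweighted by $1/\Delta_f$. We obtain a deterministic algorithm whose loss $(f(\hat x)-f_*)/\Delta_f$ has mean at most $1/2$ under the original prior.

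Only finitely many deterministic algorithms use the net, $T$ rounds and at most $T^3$ queries, and their losses are bounded. The minimax theorem therefore gives a mixture of them whose expected loss is at most $1/2$ on every instance. ∎

**Proof of Theorem 3.2.** *Parameters.* Take $q=c\sqrt\alpha/\log^{1/4}(1/\alpha)$, with $c$ so small that Proposition 3.1(b) gives $\|g_{>K}\|\le\frac\alpha8\|g\|$. Let $\kappa_n=1+16L_0N^2$, and note that $\kappa_n\ge N$. Choose the largest $n$ with $\kappa_n\le\kappa$, or $n=0$ if there is none.

Since $\log\kappa_{n+1}\ge(n+1)\log R$,
$$\frac\kappa{\log\kappa}\le\frac{\kappa_{n+1}}{\log\kappa_{n+1}}\le Cq^{-8}(1-q/2)^nN^2.$$
Put $Y=(c\alpha^5\kappa/\log\kappa)^{1/2}>1$. For small enough $c$ we get $N\ge Ye^{qn/4}$. In particular $n\ge1$, and
$$|S|\ge Ne^{-qn/8}\ge Ye^{qn/8}\ge Y^{1+q/(8\log R)}.$$
It therefore suffices to defeat algorithms with fewer than $|S|$ rounds.

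*The instance.* Take $x_0=0$ and $\mu=1/(16N^2)$; other values follow by translation and scaling. Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $u_0,\dots,u_{N-1}$, and put
$$f(x)=\Psi(U^\top x)+\tfrac\mu2\|x\|^2.$$
Its condition number is at most $\kappa_n\le\kappa$. Gradients of $\Psi$ are probability vectors, so $\Psi(-t\mathbf 1)=\Psi(0)-t$. Optimizing over $t$ gives $f(0)-f_*\ge8N$.

Let $\varsigma=\alpha/(12\kappa N)$. Define $K(x)$ as the least site $K$ such that $|\langle u_t,x\rangle|\le\varsigma\|x\|/\sqrt N$ for all $t\ge K$. If there is no such site, the oracle returns $\nabla f(x)$. Otherwise it returns
$$\hat g=Ug_{\le K(x)}+\mu x,\qquad\text{where }g=\nabla\Psi\big((U^\top x)_{<K(x)}\big).$$

*Validity of the oracle.* Let $v=Ug+\mu x$. Proposition 3.1(b) and $\|g\|^2\ge1/N$ give
$$\langle v,Ug\rangle\ge\tfrac34\|g\|^2-\mu\varsigma\|x\|\,\|g\|.$$
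Also $\mu\|x\|\le\|v\|+\|g\|$. Hence $\|g\|\le2\|v\|$ and $\mu\|x\|\le3\|v\|$. It follows that
$$\|\hat g-v\|\le\tfrac\alpha4\|v\|,\qquad\|\nabla f(x)-v\|\le L_0\varsigma\|x\|\le\tfrac\alpha4\|v\|.$$
So Assumption 1.2 holds.

*One site per round.* List the sites as $K_1<K_2<\cdots$, and put $K_0=-1$. Treat the output as a query in one extra round. Consider an auxiliary run in which, in round $k$, the definition of $K(x)$ tests only the columns $t\le K_{k-1}$. Then $K(x)\le K_k$, and the answers in round $k$ depend only on the columns $t\le K_k$.

Condition on the algorithm's coins and on the columns $t\le K_{k-1}$. The queries of round $k$ are then fixed, and each later column is uniform on the unit sphere of a subspace of dimension at least $d-N$. Each omitted test thus fails with probability at most $2\exp(-(d-N)\varsigma^2/(2N))$.

By a union bound and the assumption on $d$, no omitted test fails with probability at least $3/4$. On this event the auxiliary and true runs coincide, and $K(\hat x)$ exists. Since $\Psi$ is $1$-Lipschitz,
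$$f(\hat x)\ge-N-\varsigma\|\hat x\|+\tfrac\mu2\|\hat x\|^2\ge-\tfrac32N.$$
Therefore $f(0)-f(\hat x)\le2N\le\frac14(f(0)-f_*)$. By averaging, some fixed $U$ makes this event have probability at least $3/4$. ∎

**Proof of Corollary 4.1.** (a) At a query point $x$, form groups of $m=\lfloor1/(16\eta)\rfloor$ samples. Each group can be coupled to an uncontaminated group so that they coincide with probability at least $15/16$.

For independent centered real variables, $\mathbb E|\sum_jY_j|^{1+\beta}\le2\sum_j\mathbb E|Y_j|^{1+\beta}$ [20]. By Markov's inequality, in any fixed unit direction a group mean has error at most $32a\|\nabla f(x)\|$ with probability at least $7/8$.

Take $C(d+\log(T/\delta))$ groups and a $\frac12$-net of the unit sphere with at most $5^d$ points. By Hoeffding's inequality, the medians of the group means obey the same error bound in all net directions, except with probability $\delta/(2T^3)$. Return a vector that minimizes the largest discrepancy from these medians. Its error is at most $128a\|\nabla f(x)\|$.

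Run the algorithm of Theorem 3.1 with $\alpha=128a$, restarting it $\lceil\log_2(2\Delta/(\epsilon\delta))\rceil$ times. Except with probability $\delta/2$, the run coincides with one in which failed estimates are replaced by exact gradients. That run has expected gap at most $\epsilon\delta/2$. Markov's inequality proves (a).

(b) Let $\hat g$ be the oracle of Theorem 3.2 with $\alpha=a/2$, and put $e=\hat g-\nabla f(x)$. Let $G=\hat g$ with probability $1-\eta$, and $G=\hat g-e/\eta$ otherwise. Then $\mathbb EG=\nabla f(x)$, and
$$\mathbb E\|G-\nabla f(x)\|^{1+\beta}\le2\eta^{-\beta}\|e\|^{1+\beta}\le(\sigma\|\nabla f(x)\|)^{1+\beta}.$$
The point mass at $\hat g$ is within total variation $\eta$ of the law of $G$. So an oracle that returns $\hat g$ for every sample satisfies Assumption 1.3, and Theorem 3.2 applies. ∎
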